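# Hölder and Lipschitz continuous dual solutions for scalar variational inequalities of the second kind in dimensions up to seven

Claude

*Autonomous unpublished manuscript*

For scalar variational inequalities of the second kind with the nonsmooth term $\int\alpha|\nabla y|\,dx$, the Fenchel dual problem has in general many solutions, which a priori are merely measurable. In dimensions $2\le d\le7$, a canonical one among them is shown to be locally Hölder continuous with exponent $s/2$, $0<s\le2$. The assumptions are that $\alpha>0$ is locally of class $C^s$ and that the divergence of the dual solution is locally bounded ($s\le1$) or of class $C^{s-1}$ ($s>1$). Consequently, total variation denoising on a box admits a $C^{0,1/2}$ dual solution for every bounded image and a Lipschitz continuous one for every Lipschitz image. For Bingham flow in a pipe with a $C^{1,\beta}$ force, the stress can be chosen of class $C^{0,1/3}$ in the interior of the cross section, rigid zones included. Examples show that the exponents $1/2$ and $1/3$ cannot be increased, and that continuous dual solutions need not exist for $d\ge8$.

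*Keywords:* Variational inequalities of the second kind; Fenchel duality; total variation; Bingham fluids; calibrations.

## 1. Introduction

Many free boundary problems in mechanics and imaging lead to the minimization of an energy containing the term $\int_\Omega\alpha|\nabla y|\,dx$. Two standard instances are visco-plastic flow through a pipe [19] and total variation based image restoration [20]. The optimality condition is a variational inequality of the second kind. It becomes an equation after introducing a dual variable $p$ with

$$|p|\le\alpha,\qquad p\cdot\nabla y=\alpha|\nabla y|.\tag{1.1}$$

Where $\nabla y\neq0$, these relations determine $p$. In the rigid zones of a fluid or the flat regions of an image, only the bound and the divergence of $p$ are prescribed. Hence $p$ is in general not unique, and the problem exerts no visible control on its derivatives.

This is a basic obstacle for duality based numerical methods. In order to obtain a semismooth Newton method in function space, De los Reyes and Hintermüller [11] lift the dual variable into $H^1$ by an additional regularization. They study its weak $L^2$ limit as the regularization is removed, and no rate is given. The $O(h^{1/2})$ error estimates of Chambolle and Pock [9] and Bartels [1] for nonconforming discretizations of total variation problems assume that a Lipschitz continuous dual solution exists. This assumption may fail for discontinuous data [3], and estimates under weaker hypotheses on the dual solution are given in [2]. For general data, we are aware only of the Lebesgue point properties established in [8].

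In this paper, we determine how regular a dual solution can be chosen. Among all dual solutions with a given divergence and given boundary conditions, we select the one which maximizes

$$\int_\Omega\sqrt{\alpha^2-|p|^2}\,dx.$$

Our main result, Theorem 4.4, states that for $2\le d\le7$ this solution belongs to $C^{0,s/2}_{\rm loc}(\Omega)$. Here $s\in(0,2]$ measures the smoothness of $\alpha$ and of $\operatorname{div}p$, as specified in (2.2) below. No nondegeneracy of the free boundary and no strict complementarity is required. The theorem has the following consequences.

- Total variation denoising on a box in dimension $2\le d\le7$, with data in $C^{0,\beta}$, $0\le\beta\le1$, has a dual solution in $C^{0,(1+\beta)/2}$ up to the boundary. Here $\beta=0$ stands for bounded data. The exponent is optimal for every $\beta<1$. For $d\ge8$ there are bounded data with no continuous dual solution.
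- For Lipschitz data on such a box, the dual solutions regularized as in [11], with vanishing normal trace, stay bounded in $H^1$. The primal error is $O(\gamma^{-1/2})$, where $\gamma$ is the regularization parameter.
- Bingham flow in a pipe with a locally $C^{1,\beta}$ force has a stress field of class $C^{0,1/3}$ in the interior of the cross section. An explicit flow driven by its boundary values shows that $1/3$ is optimal.

The proof adds one dimension. After a small reduction of the load, the selected dual solution is $\alpha$ times the horizontal part of the normal to a graph of prescribed weighted mean curvature. The slope of this graph is not controlled, but for $d\le7$ its regularity as a hypersurface is. Moreover, its vertical translates do not cross. Their normals must therefore be close at nearby points, which is the desired estimate.

Several ingredients have precedents. The link between admissible vector fields and graphs of prescribed mean curvature goes back to Giusti [15], and the Lipschitz continuity of the normal to a minimal foliation to Solomon [21]. The exponent $s/(2-s)$ in Lemma 4.2 was found by Beck, Cinti and Seis [4] for weighted isoperimetric sets. For $d=2$ and smooth coefficients, the existence of a Lipschitz field corresponds, through the stream function, to Bernard's theorem on $C^{1,1}$ subsolutions of Hamilton–Jacobi equations [5]. For Bingham fluids we also need a modulus of continuity for the velocity gradient, which is known to be continuous [23]. We obtain it by combining hodograph solutions (cf. [10]) with a contact argument modelled on that of Finn and Osserman [13].

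The paper is organized as follows. Section 2 states the problem and defines the selected dual solution. Regularized problems and their geometric meaning are the subject of Section 3, and the main theorem is proved in Section 4. Section 5 contains the applications and Section 6 the examples. We close with an extension and some limitations.

## 2. Problem statement and duality

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain, and let $Y$ be a closed subspace of $H^1(\Omega)$ containing $C_c^\infty(\Omega)$. Let $\alpha\in L^2(\Omega)$ be continuous and positive in $\Omega$. For a convex and continuous $F:Y\to\mathbb R$ we consider

$$\text{minimize}\quad F(y)+\int_\Omega\alpha|\nabla y|\,dx\quad\text{over }y\in Y.\tag{$P$}$$

With $\mathbb L^2:=L^2(\Omega,\mathbb R^d)$, its Fenchel dual [12] reads

$$\text{minimize}\quad F^*(-\nabla^*p)\quad\text{over }p\in\mathbb L^2\quad\text{subject to }|p|\le\alpha\text{ a.e.}\tag{$DP$}$$

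The objective depends on $p$ only through $\nabla^*p\in Y^*$. Thus, if $\bar p$ solves $(DP)$, then so does every element of

$$\mathcal K(\bar p):=\{p\in\mathbb L^2:\ |p|\le\alpha\text{ a.e.},\ (p-\bar p,\nabla v)_{\mathbb L^2}=0\text{ for all }v\in Y\}.\tag{2.1}$$

From now on $F$ plays no role, and $\bar p$ is any field with $|\bar p|\le\alpha$. The set $\mathcal K(\bar p)$ is convex and weakly compact. On it, the functional

$$\mathcal B(p):=\int_\Omega\sqrt{\alpha^2-|p|^2}\,dx$$

is strictly concave and weakly upper semicontinuous. We call its unique maximizer $p_c$ the *center* of $\mathcal K(\bar p)$.

All elements of $\mathcal K(\bar p)$ have the same distributional divergence $g:=\operatorname{div}\bar p$. For some $s\in(0,2]$ we assume that

$$\begin{cases}\alpha\in C^{0,s}_{\rm loc}(\Omega),\quad g\in L^\infty_{\rm loc}(\Omega)&\text{if }s\le1,\\ \alpha\in C^{1,s-1}_{\rm loc}(\Omega),\quad g\in C^{0,s-1}_{\rm loc}(\Omega)&\text{if }s>1.\end{cases}\tag{2.2}$$

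Functions on $\Omega$ are also regarded as functions of $(x,t)\in\Omega\times\mathbb R$. We call the $t$-direction vertical and put $\pi(x,t)=x$. For a set $E$ of locally finite perimeter, $\partial E$ denotes the support of $|D\chi_E|$, and $n_E$ is the inner unit normal.

## 3. Regularized problems

For $\mu\in(0,1)$ we consider

$$\text{maximize}\quad\mathcal B(p)\quad\text{over }p\in\mathcal K((1-\mu)\bar p),\tag{$DP_\mu$}$$

and denote its solution by $p_\mu$. We first check consistency.

THEOREM 3.1 As $\mu\to0$, the fields $p_\mu$ converge weakly in $\mathbb L^2$ to $p_c$.

*Proof.* Since $(1-\mu)p_c$ is feasible for $(DP_\mu)$, we have $\mathcal B(p_\mu)\ge\mathcal B((1-\mu)p_c)\ge\mathcal B(p_c)$. Every weak limit point of $\{p_\mu\}$ belongs to $\mathcal K(\bar p)$. By upper semicontinuity it maximizes $\mathcal B$ there, and so it equals $p_c$. $\square$

The factor $1-\mu$ makes the problem dual to $(DP_\mu)$ coercive. This yields the following representation.

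LEMMA 3.2 Let (2.2) hold. For each $\mu$ there exists $v\in BV_{\rm loc}(\Omega)$ whose subgraph $E=\{(x,t):t<v(x)\}$ has the following properties.

(i) If $O$ is open and $E\triangle\tilde E\Subset O\Subset\Omega\times\mathbb R$, then

$$\int_O\alpha|D\chi_E|\le\int_O\alpha|D\chi_{\tilde E}|+(1-\mu)\int_Og\,(\chi_{\tilde E}-\chi_E).\tag{3.1}$$

(ii) If $\partial E$ is a $C^1$ hypersurface over an open set $\omega\subset\Omega$, then for a.e. $x\in\omega$ there is $t$ with $(x,t)\in\partial E$ and $p_\mu(x)=\alpha(x)\,\pi n_E(x,t)$.

*Proof.* The functional

$$\Psi(q)=\int_\Omega\Big(\alpha\sqrt{1+|q|^2}-(1-\mu)\bar p\cdot q\Big)dx$$

is convex and continuous on $\mathbb L^2$. The conjugate of $q\mapsto\alpha\sqrt{1+|q|^2}$ is $-\sqrt{\alpha^2-|p|^2}$ for $|p|\le\alpha$ and $+\infty$ otherwise. Hence the Fenchel duality theorem gives $\inf_{v\in Y}\Psi(\nabla v)=\mathcal B(p_\mu)$.

Let $\{v_j\}$ be a minimizing sequence. We have $\mu\int\alpha|\nabla v_j|\le\Psi(\nabla v_j)$. After subtracting constants, a subsequence therefore converges in $L^1_{\rm loc}(\Omega)$ to some $v\in BV_{\rm loc}(\Omega)$. Define

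$$U_j=v_j(x)-t,\qquad U=v(x)-t,\qquad Z=\Big(p_\mu,-\sqrt{\alpha^2-|p_\mu|^2}\Big).$$

Then $|Z|=\alpha$ and $\operatorname{div}Z=(1-\mu)g$ in $\Omega\times\mathbb R$. By (2.1),

$$\int_\Omega(\alpha|\nabla U_j|-Z\cdot\nabla U_j)\,dx=\Psi(\nabla v_j)-\mathcal B(p_\mu)\to0.\tag{3.2}$$

For $V\in BV_{\rm loc}(\Omega\times\mathbb R)$ and $0\le\zeta\in C^1_c(\Omega\times\mathbb R)$ put

$$\Lambda(V,\zeta):=\int\zeta\alpha|DV|+\int V\operatorname{div}(\zeta Z).$$

Mollifying $V$ shows that $\Lambda(V,\zeta)\ge0$. Since $\Lambda(\cdot,\zeta)$ is lower semicontinuous in $L^1_{\rm loc}$, (3.2) implies $\Lambda(U,\zeta)=0$. The coarea formula gives

$$\Lambda(U,\zeta)=\int_{\mathbb R}\Lambda(\chi_{\{U>c\}},\zeta)\,dc.$$

Thus $\Lambda(\chi_{\{U>c\}},\cdot)=0$ for a.e. $c$. The sets $\{U>c\}$ are vertical translates of $E$, and $\alpha$ and $Z$ do not depend on $t$. Consequently $\Lambda(\chi_E,\cdot)=0$. For $\zeta=1$ on $O$, the inequality $\Lambda(\chi_E,\zeta)\le\Lambda(\chi_{\tilde E},\zeta)$ is (3.1).

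For (ii), let $\Sigma_0$ be the set of points of $\partial E$ over $\omega$ at which $n_E$ is horizontal. By the area formula, $\pi(\Sigma_0)$ is a null set. Since $v$ is finite a.e., almost every vertical line meets $\partial E$. Hence the open set $\omega_1=\omega\cap\pi(\partial E\setminus\Sigma_0)$ has full measure in $\omega$. By the implicit function theorem, $v$ has a $C^1$ representative on $\omega_1$. There, $\Lambda(U,\cdot)=0$ means that $Z\cdot\nabla U=\alpha|\nabla U|$ a.e., that is, $Z(x)=\alpha(x)n_E(x,v(x))$. $\square$

## 4. Regularity of the center

Throughout this section we assume (2.2) and $2\le d\le7$, and we fix open sets $\omega\Subset\omega'\Subset\Omega$. All constants depend only on $d$, $s$, $\omega$, $\omega'$, $\inf_{\omega'}\alpha$ and the norms in (2.2) over $\omega'$. In particular, they do not depend on $\mu$.

### 4.1 Regularity of a single graph

Let $0<a\le1/2$. A set $E$ is called $(M,a)$-minimal in an open subset of $\mathbb R^N$ if

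$$\operatorname{Per}(E;B_r)\le\operatorname{Per}(\tilde E;B_r)+Mr^{N-1+2a}$$

for all balls $B_r$ in that subset and all $\tilde E$ with $E\triangle\tilde E\Subset B_r$. We use the compactness and regularity theorems for such sets [22] in the following form.

(T1) Let $E_k$ be $(M_k,a)$-minimal in $B_{R_k}(0)$, with $0\in\partial E_k$, $M_k\to0$ and $R_k\to\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a perimeter minimizer in $\mathbb R^N$ with $0$ on its boundary.

(T2) There exists $\varepsilon=\varepsilon(N,a)>0$ with the following property. Let $E$ be $(\varepsilon,a)$-minimal in $B_1(0)$, and let $|(E\triangle H)\cap B_1(0)|\le\varepsilon$ for a half-space $H$ with $0\in\partial E\cap\partial H$. Then in $B_\varepsilon(0)$ the set $E$ is, in suitable orthonormal coordinates, the subgraph of a function with $C^{1,a}$ norm at most one.

LEMMA 4.1 Let $E$ be as in Lemma 3.2 and $a=\frac12\min(s,1)$. There are constants $r_0,C>0$ such that the following holds for each $P\in\partial E\cap(\omega\times\mathbb R)$. In orthonormal coordinates $(\xi,\eta)\in\mathbb R^d\times\mathbb R$ centered at $P$ with $n_E(P)=(0,-1)$, the set $E$ coincides in the cylinder $\{|\xi|,|\eta|<r_0\}$ with $\{\eta<\psi(\xi)\}$, where $\|\psi\|_{C^{1,a}}\le C$ and $|\nabla\psi|\le1/10$.

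*Proof.* For small balls centered near $\omega\times\mathbb R$, (3.1) gives

$$\operatorname{Per}(E;B_r)\le(1+Cr^{2a})\operatorname{Per}(\tilde E;B_r)+Cr^{d+1}.$$

Removing a concentric ball from $E$ shows that $\operatorname{Per}(E;B_r)\le Cr^d$. Hence $E$ is $(C,a)$-minimal in balls of a fixed radius, with $N=d+1\le8$.

It suffices to find one $r>0$ such that all the sets $(E-P)/r$ satisfy the hypotheses of (T2). If there were none, (T1) would produce a perimeter minimizer $E_\infty\subset\mathbb R^N$ with nonempty boundary which is not a half-space. As a limit of subgraphs, $E_\infty$ contains its downward translates.

We exclude this by the classical argument for Bernstein's theorem; see [16]. A tangent cone of $E_\infty$ at infinity is minimizing and also contains its downward translates. Since $N\le8$, its boundary is smooth away from the vertex, and its link is compact and connected. The vertical component $\zeta$ of the normal has a sign and satisfies $\Delta\zeta+|A|^2\zeta=0$ on the link, where $A$ is the second fundamental form. Integration gives $|A|^2\zeta=0$, and then $\zeta$ is constant.

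If $\zeta\ne0$, then $A=0$. If $\zeta=0$, the cone is invariant under vertical translations, so its vertex is a regular point. In both cases the cone is a half-space. By the monotonicity formula so is $E_\infty$, which is a contradiction. $\square$

LEMMA 4.2 Let $b=s/(2-s)$ if $s<1$, and $b=s/2$ if $s\ge1$. Then the functions $\psi$ of Lemma 4.1 satisfy $\|\psi\|_{C^{1,b}(B_{r_0/2})}\le C$.

*Proof.* Put $\Gamma(q)=\sqrt{1+|q|^2}$. By (3.1), $\psi$ minimizes

$$I(\psi)=\int\Big(\alpha(\xi,\psi)\Gamma(\nabla\psi)+(1-\mu)\int_0^\psi g(\xi,\eta)\,d\eta\Big)d\xi$$

under compactly supported Lipschitz variations within the cylinder.

Let $s\ge1$. Since $\alpha$ is Lipschitz and $g$ is bounded, first variations give

$$\Big|\int\alpha(\xi,\psi)D\Gamma(\nabla\psi)\cdot\nabla\zeta\Big|\le C\int|\zeta|$$

for all test functions $\zeta$. Hence

$$|\operatorname{div}D\Gamma(\nabla\psi)|\le C.\tag{4.1}$$

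If $s>1$, we obtain more precisely

$$\operatorname{div}D\Gamma(\nabla\psi)=\frac1\alpha\Big((1-\mu)g+\frac{\partial_\eta\alpha-\nabla_\xi\alpha\cdot\nabla\psi}{\Gamma(\nabla\psi)}\Big),\tag{4.2}$$

with the data evaluated at $(\xi,\psi(\xi))$. The assertion follows from interior $W^{2,q}$ estimates for $s<2$, and from Schauder estimates for $s=2$ [14].

Now let $s<1$. Consider a small ball $B_r$ centered in $B_{3r_0/4}$, and write $\langle\cdot\rangle$ for the mean value over $B_r$. Let $l$ be the affine function with $\langle l\rangle=\langle\psi\rangle$ and $\nabla l=\langle\nabla\psi\rangle$, and put $\Phi(r)=\langle|\nabla\psi-\nabla l|^2\rangle$. With $A_0=D^2\Gamma(\nabla l)$, let $h$ solve $\operatorname{div}(A_0\nabla h)=0$ in $B_r$ and $h=\psi$ on $\partial B_r$. The global $C^{1,a}$ estimate, the energy estimate and Poincaré's inequality yield

$$|\nabla\psi-\nabla l|+|\nabla h-\nabla l|\le Cr^a,\qquad\langle|\nabla h-\nabla l|^2\rangle\le C\Phi,\qquad\langle|\psi-l|^2+|h-l|^2\rangle\le Cr^2\Phi.$$

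In the inequality $I(\psi)\le I(h)$ we replace both weights by $\alpha_1(\xi)=\alpha(\xi,l(\xi))$. By Jensen's inequality this gives

$$\langle\alpha_1(\Gamma(\nabla\psi)-\Gamma(\nabla h))\rangle\le C(r^2\Phi)^{s/2}.$$

Here $\alpha_1=\alpha_0+O(r^s)$ for a constant $\alpha_0\ge1/C$. We expand $\Gamma$ at $\nabla l$. The linear terms contribute $O(r^s\Phi^{1/2})$, because $\langle\nabla(\psi-h)\rangle=0$. By the equation for $h$, the quadratic terms contribute $\frac{\alpha_0}2\langle A_0\nabla(\psi-h)\cdot\nabla(\psi-h)\rangle+O(r^s\Phi)$. The remainder is $O(r^a\Phi)$. Therefore, for every $\varepsilon>0$,

$$\langle|\nabla(\psi-h)|^2\rangle\le Cr^a\Phi+Cr^s\Phi^{s/2}\le(Cr^a+\varepsilon)\Phi+C_\varepsilon r^{2b}.$$

Together with the interior estimates for $h$, this implies for $\vartheta\in(0,1)$ that

$$\Phi(\vartheta r)\le C\big(\vartheta^2+\vartheta^{-d}(r^a+\varepsilon)\big)\Phi(r)+C_\varepsilon\vartheta^{-d}r^{2b}.$$

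Since $b<1$, we can choose first $\vartheta$ and then $\varepsilon$ so that the coefficient of $\Phi(r)$ is at most $\vartheta^{2b}/2$ for all small $r$. Iteration gives $\Phi(r)\le Cr^{2b}$, and Campanato's theorem completes the proof. $\square$

### 4.2 Comparison of two graphs

The next lemma converts regularity along a graph into regularity across its translates.

LEMMA 4.3 Let $E_1\subset E_2$ be vertical translates of $E$, and let $P_i\in\partial E_i\cap(\omega\times\mathbb R)$. Then

$$|n_{E_1}(P_1)-n_{E_2}(P_2)|\le C|P_1-P_2|^{s/2}.$$

*Proof.* Write $n_i=n_{E_i}(P_i)$, and assume $n_1\ne n_2$. It suffices to show $|n_1-n_2|\le C\delta^{s/2}$ whenever $\delta>0$ is small and $|P_1-P_2|\le\delta$.

By Lemma 4.2, a point $P$ near $P_1$ lies in $E_1$ if $(P-P_1)\cdot n_1>C|P-P_1|^{1+b}$. It lies outside $\overline{E_2}$ if $(P-P_2)\cdot n_2<-C|P-P_2|^{1+b}$. These two conditions cannot both hold. For $P=P_1+\rho(n_1-n_2)/|n_1-n_2|$ we infer

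$$\tfrac12\rho|n_1-n_2|\le\delta+C(\rho+\delta)^{1+b}.$$

The choice $\rho=\delta^{1/(1+b)}$ gives $|n_1-n_2|\le C\delta^{b/(1+b)}$. For $s<1$ we have $b/(1+b)=s/2$, and the proof is complete.

Let $s\ge1$. We now know that $n_2$ is close to $n_1$. Thus, in the coordinates of Lemma 4.1 at $P_1$, both sets are subgraphs of functions $\psi_1\le\psi_2$ over a ball $B_{r_1}$ of fixed radius. These functions are bounded in $C^{1,s/2}$ and satisfy (4.1), and also (4.2) if $s>1$. Their difference $\phi=\psi_2-\psi_1\ge0$ satisfies $\phi(0)\le2\delta$ and

$$|\operatorname{div}(A\nabla\phi)|\le C(|\nabla\phi|+\phi^{s-1})\le C\big(|\nabla\phi|+\delta^{s-2}(\delta+\phi)\big).$$

Here $\phi^0:=1$, and $A=\int_0^1D^2\Gamma(\nabla\psi_1+t\nabla\phi)\,dt$ is uniformly elliptic and Hölder continuous.

Put $\rho=r_1\delta^{1-s/2}$ and $\hat\phi(\xi)=1+\phi(\rho\xi)/\delta$. Then $\hat\phi(0)\le3$ and

$$|\operatorname{div}(A(\rho\,\cdot)\nabla\hat\phi)|\le C(|\nabla\hat\phi|+\hat\phi)\quad\text{in }B_1.$$

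Hence $\hat\phi$ is a positive solution of a linear equation with bounded lower order coefficients. Harnack's inequality and the interior $C^1$ estimate [14, Theorems 8.20 and 8.32] give $|\nabla\hat\phi(0)|\le C$. Since $\nabla\psi_1(0)=0$, this means $|\nabla\psi_2(0)|\le C\delta/\rho\le C\delta^{s/2}$. By Hölder continuity, the same bound holds for $\nabla\psi_2$ at the base point of $P_2$. $\square$

We can now prove the main result.

THEOREM 4.4 Let $2\le d\le7$, let $|\bar p|\le\alpha$, and assume (2.2). Then the center $p_c$ of $\mathcal K(\bar p)$ belongs to $C^{0,s/2}_{\rm loc}(\Omega,\mathbb R^d)$. For $\omega\Subset\omega'\Subset\Omega$, its norm in $C^{0,s/2}(\omega)$ is bounded in terms of $d$, $s$, $\omega$, $\omega'$, $\inf_{\omega'}\alpha$ and the norms in (2.2) over $\omega'$.

*Proof.* By Lemmas 3.2(ii) and 4.1, for a.e. $x_1,x_2\in\omega$ there are points $(x_i,t_i)\in\partial E$ with $p_\mu(x_i)=\alpha(x_i)\pi n_E(x_i,t_i)$. The two translates $E-(0,t_i)$ are nested, and their boundaries contain the points $(x_i,0)$. Lemma 4.3 and the regularity of $\alpha$ give

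$$|p_\mu(x_1)-p_\mu(x_2)|\le C|x_1-x_2|^{s/2},$$

however large $|t_1-t_2|$ may be. The constant does not depend on $\mu$. The assertion follows from the Arzelà–Ascoli theorem and Theorem 3.1. $\square$

## 5. Applications

In this section $\alpha>0$ is a constant.

### 5.1 Total variation regularization in image processing

Let $\Omega$ be a box, $y_d\in L^2(\Omega)$ and $K\in\mathcal L(L^2(\Omega))$. We consider

$$\text{minimize}\quad\frac12\|Ky-y_d\|_{L^2}^2+\alpha\int_\Omega|Dy|\quad\text{over }y\in BV(\Omega)\cap L^2(\Omega).\tag{5.1}$$

A function $\bar y$ solves (5.1) if and only if there exists $p\in H_0(\operatorname{div},\Omega)$ with

$$|p|\le\alpha,\qquad\operatorname{div}p=K^*(K\bar y-y_d),\qquad-(\bar y,\operatorname{div}p)_{L^2}=\alpha\int_\Omega|D\bar y|.\tag{5.2}$$

For $K=\mathrm{id}$, these fields are the solutions of the pre-dual problem in [11, Section 7]; see also [18]. We use the convention $C^{0,0}=L^\infty$.

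THEOREM 5.1 Let $2\le d\le7$ and $\beta\in[0,1]$, and let $\bar y$ solve (5.1). Assume that

(a) $K=\mathrm{id}$ and $y_d\in C^{0,\beta}(\overline\Omega)$, or

(b) $K^*$ maps $L^2(\Omega)$ into $C^{0,\beta}(\overline\Omega)$.

Then (5.2) has a solution $p_c\in C^{0,(1+\beta)/2}(\overline\Omega,\mathbb R^d)$.

*Proof.* We first show that $g=K^*(K\bar y-y_d)\in C^{0,\beta}(\overline\Omega)$. In case (b) this is clear. In case (a), extend $y_d$ and $\bar y$ by even reflections to periodic functions. The extension of $\bar y$ solves the periodic denoising problem. By the comparison principle, the solution map of that problem is nonexpansive in $L^\infty$. It also commutes with translations. Hence $\|\bar y\|_{C^{0,\beta}}\le\|y_d\|_{C^{0,\beta}}$.

If $\bar p$ is one solution of (5.2), then the set of all solutions is $\mathcal K(\bar p)$ with $Y=H^1(\Omega)$. Let $p_c$ be its center. Write $\Omega=\prod_i(0,L_i)$ and $\tilde\Omega=\prod_i(-L_i,L_i)$. Extend $\bar p$ to a field $\tilde p$ on $\tilde\Omega$ by reflection, with odd normal components. Then $\operatorname{div}\tilde p$ is the even extension of $g$. By Theorem 4.4 with $s=1+\beta$ and $Y=H^1(\tilde\Omega)$, the center of $\mathcal K(\tilde p)$ belongs to $C^{0,(1+\beta)/2}_{\rm loc}(\tilde\Omega)$.

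By uniqueness, this center is symmetric under the reflections. The symmetric elements of $\mathcal K(\tilde p)$ are exactly the extensions of elements of $\mathcal K(\bar p)$, so it is the extension of $p_c$. Thus $p_c$ has the asserted regularity on compact subsets of $\prod_i[0,L_i)$. Repeating the argument at each corner of $\Omega$ ends the proof. $\square$

Case (b) with $\beta=1$ covers deblurring with a Lipschitz kernel, for arbitrary $y_d\in L^2(\Omega)$. Case (a) with $\beta=1$ supplies, for Lipschitz data, the dual regularity assumed in [1, 9]. It also gives a rate for the regularization of [11]. For $K=\mathrm{id}$ and $\gamma>0$, let $p^\gamma$ minimize

$$\frac12\|\operatorname{div}p+y_d\|_{L^2}^2+\frac\gamma2\|(|p|-\alpha)^+\|_{L^2}^2+\frac1{2\gamma}\|\nabla p\|_{L^2}^2$$

over $H^1(\Omega,\mathbb R^d)\cap H_0(\operatorname{div},\Omega)$, and put $y^\gamma=y_d+\operatorname{div}p^\gamma$.

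COROLLARY 5.2 If $2\le d\le7$ and $y_d$ is Lipschitz continuous on the box $\Omega$, then for all $\gamma>0$

$$\gamma\|y^\gamma-\bar y\|_{L^2}^2+\|\nabla p^\gamma\|_{L^2}^2\le\|\nabla p_c\|_{L^2}^2+\|\nabla\bar y\|_{L^2}^2<\infty.$$

*Proof.* By Theorem 5.1 and its proof, $p_c$ and $\bar y$ are Lipschitz continuous. Put $z=(|p^\gamma|-\alpha)^+$. From (5.2),

$$\tfrac12\|y^\gamma\|^2-\tfrac12\|\bar y\|^2=\tfrac12\|y^\gamma-\bar y\|^2+\int_\Omega(\alpha|\nabla\bar y|-p^\gamma\cdot\nabla\bar y)\ge\tfrac12\|y^\gamma-\bar y\|^2-\|\nabla\bar y\|\,\|z\|.$$

Now compare the objective values at $p^\gamma$ and $p_c$, and use $\|\nabla\bar y\|\|z\|\le\frac\gamma2\|z\|^2+\frac1{2\gamma}\|\nabla\bar y\|^2$. $\square$

### 5.2 Bingham fluids (scalar case)

Let $d=2$. The velocity $y\in H^1(\Omega)$ of a Bingham fluid with viscosity $\nu>0$ in a pipe with cross section $\Omega$ satisfies

$$-\operatorname{div}(\nu\nabla y+p)=f,\qquad|p|\le\alpha,\qquad p\cdot\nabla y=\alpha|\nabla y|\quad\text{in }\Omega.\tag{5.3}$$

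No particular boundary condition is needed here. The stress $\sigma=\nu\nabla y+p$ obeys $|\sigma|\le T:=\alpha+\nu|\nabla y|$. We shall apply Theorem 4.4 to $\sigma$ with the weight $T$, whose regularity we establish first.

PROPOSITION 5.3 Let $(y,p)$ satisfy (5.3) with $f\in C^{1,\beta}_{\rm loc}(\Omega)$ for some $\beta\in(0,1)$. Then $\nabla y\in C^{0,2/3}_{\rm loc}(\Omega)$.

We use three known facts.

(F1) Solutions of (5.3) with locally bounded $f$ are of class $C^1$ [23, Theorem 1.1]. They also belong to $H^2_{\rm loc}$, by the usual difference quotient argument.

(F2) The critical values of a function in $C^1\cap W^{2,1}_{\rm loc}$ on a planar domain form a null set [7].

(F3) Let $\zeta\in C^2$ solve $\operatorname{div}(A\nabla\zeta)=0$ near $0\in\mathbb R^2$, with $A\in C^1$ symmetric and positive definite. Then either $\zeta$ is constant near $0$, or $\nabla\zeta=\nabla\zeta_N+o(|x|^{N-1})$. Here $\zeta_N\ne0$ is a homogeneous polynomial of degree $N\ge1$ with $\operatorname{div}(A(0)\nabla\zeta_N)=0$ [17].

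*Proof of Proposition 5.3.* By scaling we may take $\nu=\alpha=1$. We write $z^\perp=(-z_2,z_1)$, $n(\theta)=(\cos\theta,\sin\theta)$ and $\tau(\theta)=n(\theta)^\perp$.

On the open set $\{\nabla y\ne0\}$ the function $y$ is of class $C^3$. There let $\nabla y=mn$ with $m>0$, and let $S$ be the Hessian of $y$ in the frame $(n,\tau)$. Then

$$S_{11}+\frac{1+m}mS_{22}=-f,\qquad D:=-\det S=S_{12}^2+\frac m{1+m}S_{11}(S_{11}+f).\tag{5.4}$$

We claim that $D$ is bounded above on the intersection of $\{\nabla y\neq0\}$ with any compact subset of $\Omega$. By (5.4), this gives $|S|\le Cm^{-1/2}$ there. The continuous field $|\nabla y|^{1/2}\nabla y$ is then locally Lipschitz, and the proposition follows.

Suppose instead that $D(x_k)\to\infty$ and $x_k\to x_0\in\Omega$. Necessarily $\nabla y(x_0)=0$. We construct a second solution which has second order contact with $y$ at $x_k$, and derive a contradiction by a degree count. We pass to subsequences without further mention.

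*Step 1: Rescaling.* Let $\lambda_k$ be the value of $|(mS_{11},S_{12})|/D$ at $x_k$. By (5.4), $0<\lambda_k\le CD(x_k)^{-1/2}\to0$. Put

$$y_k(x)=\frac{y(x_k+\lambda_kR_kx)-y(x_k)}{\lambda_k},$$

where the rotation $R_k$ is chosen so that $\nabla y_k(0)=m_kn(0)$ with $m_k>0$. Then $y_k$ solves (5.3) with a stress $\sigma_k$ and a force $f_k$. On every ball, $\nabla y_k\to0$ uniformly and $f_k\to0$ in $C^{1,\beta}$. By the choice of $\lambda_k$,

$$(D^2y_k(0))^{-1}=\begin{pmatrix}u_k&q_k\\q_k&v_k/m_k\end{pmatrix}\quad\text{with}\quad v_k^2+q_k^2=1.$$

We may assume that $(v_k,q_k)\to(-\sin\varphi,\cos\varphi)$.

*Step 2: Stream functions and level curves.* Let $G_k(x)=(\int_0^{x_1}f_k(t,x_2)\,dt,0)$. Define $w_k$ by $\nabla w_k=(\sigma_k+G_k)^\perp$ and $w_k(0)=0$. The functions $w_k$ converge locally uniformly to a 1-Lipschitz function $w$ on $\mathbb R^2$.

Along a level curve of $y_k$ at a regular value, parametrized by arc length in the direction $(\nabla y_k)^\perp$, the derivative of $w_k$ is $1+o(1)$ locally uniformly. Hence any limit of such curves is an entire straight line on which $w$ has slope one. By (F2) there is such a line through $0$. A 1-Lipschitz function with slope one on an entire line is affine. Thus

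$$w(x)=e^\perp\cdot x\quad\text{for a unit vector }e,$$

and all limit lines are orthogonal to $e$. Since $\sigma_k\rightharpoonup e$ and $|\sigma_k|\le1+o(1)$, we also have $\sigma_k\to e$ in $L^2_{\rm loc}$.

Let $c_k$ be regular values of $y_k$ such that the sets $\{y_k=c_k\}$ converge in the Kuratowski sense. We show that *their limit is empty or a single line*. It is a union of lines orthogonal to $e$. Suppose that it contains two. Take $\zeta=\zeta_1(e\cdot x)\zeta_2(e^\perp\cdot x)$ with nonzero $\zeta_i\in C_c^1(\mathbb R)$, $\zeta_i\ge0$, where $\zeta_1$ increases to one, equals one at both lines, and then decreases. The divergence theorem gives

$$\int_{\{y_k=c_k\}}\zeta\,(1+|\nabla y_k|)\,ds=\int_{\{y_k>c_k\}}(\zeta f_k-\sigma_k\cdot\nabla\zeta)\,dx\le\int\zeta_2+o(1).$$

The lower limit of the left hand side is at least $2\int\zeta_2$, which is impossible.

*Step 3: Comparison solutions.* For a function $h(m,\theta)$, $m\ge0$, define

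$$X=(h+mh_m)n+h_\theta\tau,\qquad V=m^2h_m,$$
$$u=mh_{mm}+2h_m,\qquad q=h_{m\theta},\qquad v=h+mh_m+h_{\theta\theta}.$$

Then $X_m=un+q\tau$, $X_\theta=mqn+v\tau$ and $dV=mn\cdot dX$. The Jacobian of $X$ is $J=uv-mq^2$. With $\tilde\sigma=(1+m)n$, the form $(\tilde\sigma+G_k(X))^\perp\cdot dX$ is closed if and only if

$$\mathcal Lh:=(1+m)u+v=-f_k(X)J.\tag{5.5}$$

In that case $V\circ X^{-1}$ solves (5.3) with force $f_k$ wherever $m>0$ and $J\ne0$.

Let $\mathcal H$ be the span of $\cos\theta$, $\sin\theta$, $(\frac13+\frac m2)\cos2\theta$ and $(\frac13+\frac m2)\sin2\theta$. The first two functions translate $X$. For $h=(\frac13+\frac m2)\sin\psi$ with $\psi=2\theta+\varphi$, we find

$$u=\sin\psi,\qquad q=\cos\psi,\qquad v=-(1+m)\sin\psi.\tag{5.6}$$

Hence $\mathcal L=0$ on $\mathcal H$, and $h\mapsto(X,v,q)(m_k,0)$ is an isomorphism $\mathcal H\to\mathbb R^4$, uniformly in $k$. Let $h_k^0\in\mathcal H$ have the values $(0,v_k,q_k)$.

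To solve (5.5), write $m=|z|^2$ with $z\in\mathbb R^4$. We regard $h$ as a function on the closed unit ball of $\mathbb R^5$ which is radial in $z$. Then

$$u=\tfrac14\Delta_zh,\qquad mh_m=\tfrac12z\cdot\nabla_zh,\qquad mq^2=\tfrac14|\nabla_zh_\theta|^2.$$

Thus $\mathcal L$ is uniformly elliptic with smooth coefficients. It has the positive solution $\cos\theta$, so its Dirichlet problem is uniquely solvable. Moreover, with $\rho=|z|$ we have $h_m=\frac12\int_0^1h_{\rho\rho}(t\rho,\theta)\,dt$. Hence the $C^3$ norm of $h$ on the ball controls $q$, and thereby the $C^1$ norm of $X$ in the variables $(m,\theta)$ up to $m=0$.

Subtracting an element of $\mathcal H$ from the Dirichlet solution, we obtain uniformly bounded right inverses $\mathcal G_k:C^{1,\beta}\to C^{3,\beta}$ of $\mathcal L$ for which $(X,v,q)$ vanishes at $(m_k,0)$. For large $k$, the map

$$h\mapsto h_k^0-\mathcal G_k(f_k(X)J)$$

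sends the closed unit ball around $h_k^0$, in the space of radial $C^{3,\beta}$ functions, into a concentric ball of radius $o(1)$. In the $C^3$ topology this ball is compact and the map is continuous. Schauder's fixed point theorem yields solutions $h_k$ of (5.5) with $(X,v,q)(m_k,0)=(0,v_k,q_k)$. They converge in $C^3$ to the element of $\mathcal H$ which satisfies (5.6) and $X(0,0)=0$.

Denote the associated maps by $X_k$, $V_k$, $J_k$. By (5.5), $J_k(1+f_ku)=-(1+m)u^2-mq^2$. So $J_k<0$ for $m>0$ and large $k$. At the origin, the local solution $V_k\circ X_k^{-1}$ has gradient $m_kn(0)$, and its inverse Hessian has the entries $u$, $q_k$, $v_k/m_k$. By (5.4) and (5.5), both $u$ and $u_k$ solve

$$(1+m_k+f_k(0)v_k)\,u=f_k(0)m_kq_k^2-v_k.$$

Hence $V_k\circ X_k^{-1}$ and $y_k$ have the same first and second derivatives at $0$.

*Step 4: Attaching a rigid zone.* Put $\kappa=\cos\varphi$ if $\sin\varphi=0$, and $\kappa=-1$ otherwise. For $m<0$ let $t=\kappa m$, and define $X_k$ and an angle $\vartheta$ by

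$$\partial_tX_k=\tau(\vartheta),\qquad\partial_t\vartheta=-f_k(X_k),$$

with the initial values $X_k(0,\theta)$ and $\theta$. There we set $V_k=0$ and $\tilde\sigma=n(\vartheta)$.

Write $\partial_\theta X_k=j_1n(\vartheta)+j_2\tau(\vartheta)$. Then $j_1=0$ at $t=0$, and

$$\partial_tj_1=-\vartheta_\theta-f_kj_2=-1+o(1),\qquad\partial_tj_2=f_kj_1.$$

The first identity gives $J_k=-\kappa j_1=m(1+o(1))<0$. The second shows that $(\tilde\sigma+G_k(X_k))^\perp\cdot dX_k$ is again closed. On the rectangle $R=\{|m|\le\frac14,\ |\theta|\le\frac12\}$ this form therefore has a Lipschitz primitive $W_k$ with $W_k(0,0)=0$. We do not need $X_k$ to be injective.

The maps $X_k,V_k,W_k$ converge uniformly on $R$. Their limits satisfy

$$V=\tfrac12m^2\sin\psi,\qquad W=\tfrac12\big((1+m)^2\cos\psi-\cos\varphi\big)\qquad(m\ge0),$$
$$X=\kappa m\,\tau(\theta)-\int_0^\theta\tau\sin\psi\,d\theta',\qquad W=\kappa m-\int_0^\theta\sin\psi\,d\theta'\qquad(m\le0).\tag{5.7}$$

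*Step 5: A contour.* For small $r>0$ let $Q=[-4r,r]\times[-r,r]$. On $Q\cap\{m<0\}$ we truncate $W$ and $W_k$ at the levels $\pm2r$, and call the resulting functions on $Q$ $\hat W$ and $\hat W_k$. They are continuous for large $k$, since $|W(0,\theta)|\le r$. Let $\mathcal N$ consist of the points of $\partial Q$ at which either $m\ge0$ and $V=0$, or $m<0$ and $e\cdot X=0$. We claim that for all sufficiently small $r$,

$$\mathcal N\text{ has at most four points, and }\hat W\ne e^\perp\cdot X\text{ on }\mathcal N.\tag{5.8}$$

The points $(0,\pm r)$ belong to $\mathcal N$. There $|W|$ is the length of a curved arc from $0$ to $X$, so $|W|>|X|$. A point of $\mathcal N$ with $m>0$ occurs only if $\sin\varphi=0$. It is $(r,0)$, where $|W|=r+r^2/2>r=|X|$.

For $m<0$, take $r$ so small that $0<|e\cdot\tau(\theta')|\le2|e\cdot\tau(\theta)|$ whenever $0<|\theta'|\le|\theta|\le r$. On the side $m=-4r$, (5.7) gives $|e\cdot X|\ge2r|e\cdot\tau(\theta)|$. So only $(-4r,0)$ can belong to $\mathcal N$, and in that case $|e^\perp\cdot X|=4r>|\hat W|$.

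On the sides $\theta=\pm r$, the vector $X$ is a combination of the vectors $\tau(\theta')$, with $\theta'$ between $0$ and $\theta$. The coefficients have one sign, and hence $e\cdot X\ne0$, except when $\sin\varphi\neq0$ and $\theta=r\operatorname{sign}(\sin\varphi)$. On that side put $k_0=|\sin\varphi|$. Then $e\cdot X$ is affine in $t=|m|$, and its only zero is $t=(c+o(1))k_0r$ as $r\to0$. Here $c=1$ if $e\cdot\tau(0)\ne0$, and $c=\frac12$ otherwise. By (5.7), $W=t-L$ and $X\cdot\tau(\theta)=t-L'$, where

$$L=(k_0+o(1))r,\qquad L-L'=(\tfrac16k_0+o(1))r^3,\qquad|X\cdot n(\theta)|=(\tfrac12k_0+o(1))r^2.$$

At the zero we therefore have

$$|X|^2-W^2=(X\cdot n(\theta))^2+(L-L')(2t-L-L')=k_0^2r^4\Big(\frac14+\frac{c-1}3+o(1)\Big)>0.$$

So $|\hat W|<|X|=|e^\perp\cdot X|$. For either value of $\sin\varphi$, zero or nonzero, we have found at most four points. This proves (5.8).

*Step 6: The degree count.* Consider the Lipschitz map

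$$H_k=(y_k\circ X_k-V_k,\ w_k\circ X_k-\hat W_k):Q\to\mathbb R^2.$$

Where the truncation is active, replace $\tilde\sigma$ by $-G_k(X_k)$, which has length at most one. Then, almost everywhere,

$$\det DH_k=\big(\nabla y_k(X_k)-m^+n\big)\cdot\big(\sigma_k(X_k)-\tilde\sigma\big)\,J_k\le0,\tag{5.9}$$

because the subdifferential of $\frac12|\cdot|^2+|\cdot|$ is monotone.

Near $z_k=(m_k,0)$ we use $x=X_k$ as a coordinate. Then $H_k-H_k(z_k)=(\zeta,\zeta^*)$ with $\nabla\zeta^*=(A\nabla\zeta)^\perp$. Here $A$ is the mean of the derivative of $\xi\mapsto\xi+\xi/|\xi|$ along the segment joining the two gradients. Thus (F3) applies.

The function $\zeta$ is not locally constant. Indeed, consider the interior points of $R\cap\{m>0\}$ near which $\nabla y_k(X_k)\equiv mn$. They form an open set, which is relatively closed by (F3). It is not the whole half-rectangle, because $\nabla y_k\to0$. So it is empty.

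By Step 3, the degree $N$ in (F3) is at least three. After linear changes of variables, $(\zeta,\zeta^*)$ is the complex power $x^N$ up to $o(|x|^N)$. Hence $H_k$ has local degree $-N\le-3$ on a small disc $B_k\subset\{m>0\}$ around $z_k$. By (F2) there is a value $(c_k,c_k')$ within $1/k$ of $H_k(z_k)$ which has the same degree on $B_k$, and for which $c_k$ is a regular value of $y_k$. Note that $(c_k,c_k')\to0$, and that these choices do not involve $r$.

By Step 2, the limit of the sets $\{y_k=c_k\}$ lies in a line $\{e\cdot x=c_\infty\}$. Fix $r$ so that (5.8) holds and, if $c_\infty\ne0$, so that $X(Q)$ misses this line. Surround the points of $\mathcal N$ by small disjoint arcs of $\partial Q$ on whose closures $\hat W\ne e^\perp\cdot X$.

For large $k$, the second component of $H_k-(c_k,c_k')$ has no zero on these arcs. The first component has no zero on the remaining arcs. For $m>0$ this holds because it converges to $-V$, and for $m<0$ because $X$ avoids the limit line. So $\partial Q$ splits into at most eight arcs, on which the two components are alternately free of zeros. The winding number about $(c_k,c_k')$ is therefore at most two in absolute value.

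On the other hand, (5.9) implies that the degree on $\operatorname{int}Q\setminus\overline{B_k}$ is nonpositive. By additivity, the degree on $Q$ is at most $-3$. This contradiction proves the claim. $\square$

THEOREM 5.4 Let $\Omega\subset\mathbb R^2$ be a bounded domain and $f\in C^{1,\beta}_{\rm loc}(\Omega)$, $\beta\in(0,1)$. If $y\in H^1(\Omega)$ and $\bar p$ satisfy (5.3), then there is a field $p\in C^{0,1/3}_{\rm loc}(\Omega,\mathbb R^2)$ such that $(y,p)$ satisfies (5.3) and $(p-\bar p,\nabla v)_{\mathbb L^2}=0$ for all $v\in H^1(\Omega)$. In particular, the dual problem of no-slip pipe flow under a constant pressure drop has a solution in $C^{0,1/3}_{\rm loc}(\Omega,\mathbb R^2)$.

*Proof.* By Proposition 5.3, $T\in L^2(\Omega)\cap C^{0,2/3}_{\rm loc}(\Omega)$. Apply Theorem 4.4 to $\bar\sigma=\nu\nabla y+\bar p$, with the weight $T$, with $s=2/3$ and with $Y=H^1(\Omega)$. The center $\sigma_c$ is of class $C^{0,1/3}_{\rm loc}$, and it satisfies $|\sigma_c|\le T$ and $-\operatorname{div}\sigma_c=f$. Since $y\in Y$,

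$$\int_\Omega\sigma_c\cdot\nabla y=\int_\Omega\bar\sigma\cdot\nabla y=\int_\Omega T|\nabla y|.$$

Hence $\sigma_c=T\nabla y/|\nabla y|$ where $\nabla y\ne0$, and $|\sigma_c|\le\alpha$ elsewhere. The field $p=\sigma_c-\nu\nabla y$ has the stated properties. $\square$

## 6. Examples

We now show that the exponents and the restriction on the dimension are optimal. Throughout, $\alpha=\nu=1$ and $K=\mathrm{id}$. Examples 1 and 2 carry over to higher dimensions by adding variables on which the data do not depend. Indeed, averaging a dual solution over these variables and dropping the extra components gives a dual solution of the original problem.

### 6.1 Example 1: the exponent $(1+\beta)/2$

Let $\beta\in[0,1)$, $k=2/(1-\beta)$ and $\Omega=(0,1)\times(-3,3)$. For $\beta=0$, the mechanism below is that of the touching discs in [3]. Choose

- a smooth $\psi:(0,1]\to(0,1]$ which equals $x_1^k$ near $0$ and is constant near $1$;
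- a smooth $q:\mathbb R\to[-1,1]$ with $q(t)=\operatorname{sign}t$ for $|t|\ge1$;
- $\chi\in C_c^\infty(-3,3)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$.

Define

$$\bar y=\operatorname{sign}(x_2)\min\{(|x_2|-\psi(x_1))^+,1\},\qquad\bar p=\frac{\chi(x_2)}{\sqrt{1+\psi'^2}}\big(-\psi'\,q(x_2/\psi),\,1\big).$$

Then $\bar y$ is Lipschitz, $|\bar p|\le1$, the normal trace of $\bar p$ vanishes, and $\bar p\cdot\nabla\bar y=|\nabla\bar y|$. The function $\partial_2\bar p_2$ is Lipschitz. Since $k-2=k\beta$, the function $g_1=\partial_1\bar p_1$ satisfies

$$|g_1|\le Cx_1^{k\beta},\qquad|\partial_1g_1|\le Cx_1^{k\beta-1},\qquad|\partial_2g_1|\le Cx_1^{k\beta-k}.$$

These bounds imply $g_1\in C^{0,\beta}(\overline\Omega)$. Thus (5.2) holds with $y_d=\bar y-\operatorname{div}\bar p\in C^{0,\beta}(\overline\Omega)$.

Every solution of (5.2) equals $\bar p$ where $\nabla\bar y\ne0$. A continuous one therefore equals $\bar p$ at the two points $(x_1,\pm x_1^k)$ for small $x_1$. Their distance is $2x_1^k$, while the two values differ by at least $x_1^{k-1}$. So no dual solution is Hölder continuous on $\overline\Omega$ with an exponent above $(k-1)/k=(1+\beta)/2$.

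### 6.2 Example 2: dimension eight

Let $\Omega\subset\mathbb R^4\times\mathbb R^4$ be a box containing $0$. Let $E\Subset\Omega$ coincide near $0$ with the Simons cone $\{|x'|<|x''|\}$ and have a smooth boundary elsewhere. The unit normal $z_1$ of the minimal foliation constructed in [6] is divergence free, is continuous away from $0$, and equals the inner normal on the cone.

Choose a cut-off function $\chi$, $0\le\chi\le1$, which equals one near $0$ and is supported where $E$ is conical. Choose also a field $z_2\in C_c^\infty(\Omega,\mathbb R^8)$ with $|z_2|\le1$ and $z_2=n_E$ on $\partial E\cap\operatorname{supp}(1-\chi)$. Then $\bar p=\chi z_1+(1-\chi)z_2$ has bounded divergence, and $-\int_E\operatorname{div}\bar p=\operatorname{Per}(E)$. So (5.2) holds with $\bar y=\chi_E$ and the bounded datum $y_d=\chi_E-\operatorname{div}\bar p$.

By the divergence theorem, a continuous solution of (5.2) would equal $n_E$ on $\partial E\setminus\{0\}$. This is impossible, because $n_E$ has no limit at the vertex.

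### 6.3 Example 3: the exponent $1/3$

Take $f=0$ and $h=(\frac13+\frac m2)\sin2\theta$ in Step 3 of the proof of Proposition 5.3. Then

$$X=\big(m\sin\theta+\tfrac23\sin^3\theta,\ m\cos\theta+\tfrac23\cos^3\theta\big),\qquad V=\tfrac12m^2\sin2\theta,\qquad W=\tfrac12(1+m)^2\cos2\theta.$$

The curve $m=0$ is an astroid, and $X$ maps $\{m>0\}$ diffeomorphically onto its exterior. Indeed, in the open first quadrant the equation $X=x$ reads

$$m=\frac{x_1}{\sin\theta}-\frac23\sin^2\theta=\frac{x_2}{\cos\theta}-\frac23\cos^2\theta.$$

The first expression decreases in $\theta$ from $+\infty$, and the second increases to $+\infty$. Their common value is positive exactly when $x$ lies outside the astroid. The other quadrants follow by symmetry.

Outside the astroid put $y=V\circ X^{-1}$ and $w=W\circ X^{-1}$. Inside put $y=0$ and $w(x)=w(\Pi(|x_1|,|x_2|))$. Here $\Pi$ is the nearest point projection onto the convex set

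$$\{x_1,x_2\ge0:\ x_1^{2/3}+x_2^{2/3}\ge(2/3)^{2/3}\}.$$

On each arc of the astroid, $w$ is an arc length parameter. Hence $w$ is locally Lipschitz in $\mathbb R^2$, with $|\nabla w|\le1$ inside the astroid. With $\sigma^\perp=\nabla w$ and $p=\sigma-\nabla y$, we obtain a solution of (5.3) in any disc containing the astroid.

Every continuous dual variable equals $n(\pm\theta)$ at the points $X(0,\pm\theta)$. For small $\theta>0$ these points have distance $\frac43\sin^3\theta$, while the two values differ by $2\sin\theta$. Thus no dual variable is Hölder continuous near the cusp with an exponent above $1/3$.

## 7. Extensions

The freedom in the choice of $Y$ also covers periodic media. Let $\alpha\in C^{1,1}(\mathbb R^d)$ be positive and periodic, with $2\le d\le7$. On a period cell, let $Y$ consist of the sums of periodic $H^1$ functions and linear functions. Then $\mathcal K(\bar p)$ and its center do not depend on the position of the cell. By Theorem 4.4, every periodic divergence free field with $|\bar p|\le\alpha$ can therefore be replaced by a Lipschitz continuous one with the same mean value and the same bound.

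Three questions are not settled here. First, Theorem 5.4 is an interior result, and we do not treat the stress at the wall. Second, the flow of Example 3 is driven by its boundary values, and we do not claim that the exponent $1/3$ is attained in every no-slip pipe. Third, the passage to subgraphs requires a scalar unknown, so vector-valued Bingham flows and color images are not covered.

## References

1. BARTELS, S. Nonconforming discretizations of convex minimization problems and precise relations to mixed methods. *Comput. Math. Appl.* **93** (2021).
2. BARTELS, S., & KALTENBACH, A. Error estimates for total-variation regularized minimization problems with singular dual solutions. *Numer. Math.* **152** (2022).
3. BARTELS, S., TOVEY, R., & WASSMER, F. Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems. *ESAIM Math. Model. Numer. Anal.* **56** (2022).
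4. BECK, L., CINTI, E., & SEIS, C. Optimal regularity of isoperimetric sets with Hölder densities. *Calc. Var. Partial Differential Equations* **62** (2023).
5. BERNARD, P. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds. *Ann. Sci. École Norm. Sup.* **40** (2007).
6. BOMBIERI, E., DE GIORGI, E., & GIUSTI, E. Minimal cones and the Bernstein problem. *Invent. Math.* **7** (1969).
7. BOURGAIN, J., KOROBKOV, M. V., & KRISTENSEN, J. On the Morse–Sard property and level sets of Sobolev and BV functions. *Rev. Mat. Iberoam.* **29** (2013).
8. CHAMBOLLE, A., GOLDMAN, M., & NOVAGA, M. Fine properties of the subdifferential for a class of one-homogeneous functionals. *Adv. Calc. Var.* **8** (2015).
9. CHAMBOLLE, A., & POCK, T. Crouzeix–Raviart approximation of the total variation on simplicial meshes. *J. Math. Imaging Vision* **62** (2020).
10. CRASTER, R. V. Solutions for Herschel–Bulkley flows. *Quart. J. Mech. Appl. Math.* **48** (1995).
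11. DE LOS REYES, J. C., & HINTERMÜLLER, M. A duality based semismooth Newton framework for solving variational inequalities of the second kind. *Interfaces Free Bound.* **13** (2011).
12. EKELAND, I., & TEMAM, R. *Convex Analysis and Variational Problems*. SIAM, Philadelphia (1999).
13. FINN, R., & OSSERMAN, R. On the Gauss curvature of non-parametric minimal surfaces. *J. Analyse Math.* **12** (1964).
14. GILBARG, D., & TRUDINGER, N. S. *Elliptic Partial Differential Equations of Second Order*. 2nd ed., Springer, Berlin (1983).
15. GIUSTI, E. On the equation of surfaces of prescribed mean curvature. Existence and uniqueness without boundary conditions. *Invent. Math.* **46** (1978).
16. GIUSTI, E. *Minimal Surfaces and Functions of Bounded Variation*. Birkhäuser, Boston (1984).
17. HARTMAN, P., & WINTNER, A. On the local behavior of solutions of non-parabolic partial differential equations. *Amer. J. Math.* **75** (1953).
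18. HINTERMÜLLER, M., & KUNISCH, K. Total bounded variation regularization as a bilaterally constrained optimization problem. *SIAM J. Appl. Math.* **64** (2004).
19. MOSOLOV, P. P., & MIASNIKOV, V. P. Variational methods in the theory of the fluidity of a viscous-plastic medium. *J. Appl. Math. Mech.* **29** (1965).
20. RUDIN, L. I., OSHER, S., & FATEMI, E. Nonlinear total variation based noise removal algorithms. *Phys. D* **60** (1992).
21. SOLOMON, B. On foliations of $\mathbb R^{n+1}$ by minimal hypersurfaces. *Comment. Math. Helv.* **61** (1986).
22. TAMANINI, I. *Regularity Results for Almost Minimal Oriented Hypersurfaces in $\mathbb R^n$*. Quaderni del Dipartimento di Matematica, Università di Lecce (1984).
23. TSUBOUCHI, S. Continuous differentiability of a weak solution to very singular elliptic equations involving anisotropic diffusivity. arXiv:2208.14640.
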